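# Necessary and sufficient conditions for the second order tail behaviour of subordinated distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the distribution of a sum of $N$ independent non-negative variables with distribution $F$. Here $F$ has unbounded support, and $N$ is light-tailed, independent of the summands, and satisfies $P(N\ge2)>0$. Under regularity conditions, the remainder $R=\overline G-(EN)\overline F$ is known to behave like a multiple of $F(x,x+1]$ when the mean is finite, and of $\overline F^2(x)$ when the tail index is less than one. We prove converses to both laws, without assuming local regularity or prescribing the constant. For heavy-tailed non-lattice $F$ with finite mean, convergence of $R(x)/F(x,x+1]$ for a single $N$ is equivalent to second order subexponentiality. So is convergence of the error in the first order approximation of high quantiles. For arbitrary $F$, the ratio $R/\overline F^2$ converges if and only if $\overline F$ is regularly varying with index in $(-1,0]$ and satisfies an explicit local condition. Finally, for every subexponential $F$ we expand $R$ on a scale that does not depend on $N$.

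## 1. Introduction

Let $X_1,X_2,\dots$ be independent with a common distribution $F$ on $[0,\infty)$. We assume that $\overline F(x)=F(x,\infty)>0$ for all $x$, and write $\mu\le\infty$ for the mean. Let $N$ be a counting variable independent of the $X_i$, with $p_n=P(N=n)$. The sum $S_N=X_1+\dots+X_N$ has the subordinated distribution
$$G=\sum_{n\ge0}p_nF^{n*}.$$
Throughout, $N$ is *admissible*: $Ez^N<\infty$ for some $z>1$, and $P(N\ge2)>0$. Put $a=EN$ and $b=EN(N-1)$. We write $f\sim g$ if $f/g\to1$ as $x\to\infty$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

The first order theory is complete. The subexponential class $\mathscr S$ is defined by $\overline{F^{2*}}\sim2\overline F$. By the work of Chistyakov [7] and of Embrechts, Goldie and Veraverbeke [10] (see [1, Theorem 2]), the relation
$$\overline G(x)\sim a\overline F(x)\tag{1.1}$$
holds for a given $N$ if and only if $F\in\mathscr S$. Nothing has to be known about $F$ beforehand.

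The second order theory concerns the remainder
$$R(x)=\overline G(x)-a\overline F(x),\qquad x\ge0,\tag{1.2}$$
and has two classical laws. For finite mean, Omey and Willekens [21] expressed $R$ through the density of $F$. Related estimates are due to Omey [19] and to Baltrūnas and Omey [2]. Lin [18] removed the density by introducing the second order subexponential class $\mathscr S_2$. Its definition, and that of $\mathscr L_{\Delta(t)}$, are recalled in Section 2.

**Theorem 1.1** (Lin [18]). *If $F\in\mathscr S_2$, then*
$$R(x)\sim b\mu F(x,x+1].\tag{1.3}$$
*Conversely, (1.3) implies $F\in\mathscr S_2$, provided that $\mu<\infty$,*
$$F\in\mathscr L_{\Delta(t)}\ \text{ for all }t\in(0,\infty),\qquad\text{and}\qquad \overline F^2(x)=o(F(x,x+1]).\tag{1.4}$$

Watanabe's converse for infinitely divisible laws [23, Theorem 1.1(iii)] also requires (1.4). For self-decomposable laws on the half-line he dispenses with its first part by using unimodality [23, Proposition 4.1].

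The second law concerns tails that are regularly varying with index $-\alpha$, $0\le\alpha<1$. With $B$ denoting the beta function, it reads
$$\frac{R(x)}{\overline F^2(x)}\to\frac b2\,\gamma(\alpha),\qquad \gamma(\alpha)=(2\alpha-1)B(1-\alpha,1-\alpha).\tag{1.5}$$
Omey and Willekens [20] obtained it for regularly varying densities. Geluk [14] and Barbe and McCormick [3] used smoothness conditions on the tail instead. The case $\alpha=0$ was studied by Geluk and Pakes [15] and Geluk [13]. For $\alpha>0$ these results assume regular variation, and we know of none that derives it.

The purpose of this paper is to give both laws converses of the same strength as the converse of (1.1). The mere existence of a limit, for one $N$, determines its value and forces the regularity that was previously assumed (Theorems 2.1 and 2.2). We also show that a regular convergence rate leads back to $\mathscr S_2$ in the non-lattice finite mean case (Theorem 2.3). Lastly, we treat subexponential distributions that need not obey either law (Theorem 2.4).

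Two observations drive the converses. Under (1.3), the limits of normalized translates of $F$ are excessive measures for a certain random walk, and $b\mu$ is exactly the constant that makes this walk recurrent. When $R/\overline F^2$ converges, the limits of normalized dilates of $\overline F$ solve a quadratic convolution equation, and this equation has a strong comparison principle.

Several techniques are borrowed. Limits of translates are used as in Feller's proof of the renewal theorem [11, Chapter XI], and limits of dilates as in the Drasin–Shea theorem [5, Chapter 5]. Comparing a solution with its own dilate is a form of the sliding method [4]. Lemma 3.2 adapts the lower limit arguments of Rudin [22] and of Foss and Korshunov [12]. Size-biasing is classical, and the use of analytic functions of $F$ goes back to Chover, Ney and Wainger [8].

Section 2 states the results and Section 3 proves them.

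## 2. Main results

Let $0<t<\infty$. Following Asmussen, Foss and Korshunov [1], we write $F\in\mathscr L_{\Delta(t)}$ if $F(x+y,x+y+t]\sim F(x,x+t]$ locally uniformly in $y$. We write $F\in\mathscr S_{\Delta(t)}$ if also $F^{2*}(x,x+t]\sim2F(x,x+t]$. Put
$$h(x)=F(x,x+1],\qquad R_2(x)=\overline{F^{2*}}(x)-2\overline F(x).$$

**Definition 2.1** (Lin [18]). $F\in\mathscr S_2$ if $\mu<\infty$, $F\in\mathscr S_{\Delta(t)}$ for every $t\in(0,\infty)$, and $R_2\sim2\mu h$.

We call $F$ *heavy-tailed* if $Ee^{sX_1}=\infty$ for all $s>0$. A distribution is *non-lattice* if it is not concentrated on a set $x_0+d\mathbb Z$. The upper quantile function of $F$ is $q_F(u)=\inf\{x:\overline F(x)\le u\}$.

**Theorem 2.1.** *Fix one admissible $N$, and consider the following assertions:*

*(i) $F\in\mathscr S_2$;*

*(ii) $h(x)>0$ for large $x$, and $R(x)/h(x)$ has a finite limit;*

*(iii) $q_G(u)-q_F(u/a)$ has a finite limit as $u\downarrow0$.*

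*(1) If $F$ is heavy-tailed and non-lattice and $\mu<\infty$, then (i), (ii) and (iii) are equivalent. The limits in (ii) and (iii) are then $b\mu$ and $b\mu/a$.*

*(2) If $\mu=\infty$, then each of (ii) and (iii) implies that $\sqrt x\,\overline F(x)$ has a positive finite limit.*

**Remark 2.1.** Thus both conditions in (1.4) can be removed for heavy-tailed non-lattice $F$. Every member of $\mathscr S_2$ has these two properties. The exception in (2) does occur. The positive stable law of index $1/2$ has
$$\overline F(x)=\sqrt{2/\pi}\int_0^{1/\sqrt x}e^{-y^2/2}dy,\qquad \overline{F^{n*}}(x)=\overline F(x/n^2),$$
and Taylor's formula gives $R/h\to-E(N^3-N)/3$.

**Remark 2.2.** The formula $q_G(u)\approx q_F(u/a)+b\mu/a$ is the mean-corrected single-loss approximation used in operational risk; see [16, Section 4]. Under the hypotheses of (1), its error tends to zero exactly when $F\in\mathscr S_2$. Otherwise no constant correction makes the error tend to zero.

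In the next theorem $F$ is an arbitrary distribution on $[0,\infty)$ with unbounded support.

**Theorem 2.2.** *Fix one admissible $N$. The ratio $R(x)/\overline F^2(x)$ has a finite limit if and only if $\overline F$ is regularly varying with index $-\alpha$ for some $\alpha\in[0,1)$, and*
$$\lim_{\delta\downarrow0}\ \limsup_{x\to\infty}\ \frac1{\overline F^2(x)}\int_{((1-\delta)x,\,x]}\overline F(x-y)\,F(dy)=0.\tag{2.1}$$
*The limit is then $b\gamma(\alpha)/2$.*

**Remark 2.3.** Given regular variation with $\alpha<1$, condition (2.1) holds whenever $h(x)=O(\overline F(x)/x)$. Indeed, by Karamata's theorem the upper limit is then $O(\delta^{1-\alpha})$. In form, (2.1) resembles the criterion of Caravenna and Doney [6] for the strong renewal theorem.

One may ask whether a normalization other than $h$ would admit further distributions with finite mean. By a *subexponential density* we mean a positive bounded probability density $f$ on $[0,\infty)$ such that $f(x+y)\sim f(x)$ locally uniformly in $y$ and $\int_0^xf(x-y)f(y)dy\sim2f(x)$.

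**Theorem 2.3.** *Let $F\in\mathscr S$ be non-lattice with $\mu<\infty$. Let $w$ be a function such that $xw(x)$ is asymptotic to a positive multiple of a subexponential density, and $\int_x^\infty w(y)dy=O(xw(x))$. Then $R\sim w$ if and only if*
$$F(x,x+t]\sim \frac{t\,w(x)}{b\mu}\qquad\text{for all }t\in(0,\infty).$$
*In that case $F\in\mathscr S_2$.*

This covers the rates $w$ that are regularly varying with index less than $-2$, as well as the usual lognormal and Weibull rates.

Finally we consider the whole class $\mathscr S$. Define
$$\Lambda(x)=\frac1x\left\{\int_{[0,x]}\overline F(x-y)\,y\,F(dy)+\int_0^x\overline F(x-y)\overline F(y)\,dy\right\},\tag{2.2}$$
which does not involve $N$. Let
$$H=\sum_{n\ge1}np_nF^{(n-1)*},\qquad \overline H(x)=H(x,\infty),\qquad k=\overline H-b\overline F.$$

**Theorem 2.4.** *Let $F\in\mathscr S$, with finite or infinite mean.*

*(1) For every admissible $N$,*
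$$|R(x)|+\left|\frac1x\int_0^xR(y)\,dy\right|\asymp\Lambda(x).$$

*(2) For every admissible $N$ and every function $l(x)\to\infty$ with $l(x)\le x/2$,*
$$R(x)=\frac b2R_2(x)+\int_{[x-l(x),\,x]}k(x-y)\,F(dy)+o(\Lambda(x)).\tag{2.3}$$

*(3) If*
$$F(x-t,x]-tF(x-1,x]=o(\Lambda(x))\qquad\text{for all }t\in(0,\infty),\tag{2.4}$$
*then for every admissible $N$,*
$$R(x)=\frac b2R_2(x)+o(\Lambda(x)).\tag{2.5}$$
*Conversely, if $F$ is non-lattice and (2.5) holds for one admissible $N$ with $P(N\ge3)>0$, then (2.4) holds.*

**Remark 2.4.** Since $F(x-1,x]=O(\Lambda(x))$, condition (2.4) holds if $F\in\mathscr L_{\Delta(t)}$ for all $t$. Theorem 2.4 determines $R$ only up to $o(\Lambda)$. It gives no asymptotic equivalent when cancellation makes $R$ smaller than that, as for the stable law in Remark 2.1.

**Example 2.1.** Let $F\{n^2\}=c_\alpha n^{-2\alpha-1}$ for $n\ge1$, where $\alpha>0$ and $c_\alpha$ is the normalizing constant. The tail is regularly varying with index $-\alpha$. For $n^2\le x<(n+1)^2$ and $n/2<j<n$,
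$$\overline F(x-j^2)F\{j^2\}=O\big((n-j)^{-\alpha}n^{-3\alpha-1}\big).$$

Let $\alpha<1$. The atoms below $n^2$ contribute $O(\delta^{1-\alpha}n^{-4\alpha})$ to the integral in (2.1). The atom $n^2$ contributes at most $F\{n^2\}$, with equality at $x=n^2$. As $\overline F^2(x)\asymp n^{-4\alpha}$, the ratio $R/\overline F^2$ converges for $\alpha<1/2$ and has no finite limit for $1/2\le\alpha<1$.

Let $\alpha>1$ and $x=n^2+t$, with $t\ge0$ fixed. Apart from the contribution of the atom $n^2$, the expression in braces in (2.2) is $O(n^{-2\alpha})$. Identity (3.3) below then gives $R(x)\sim\overline H(t)F\{n^2\}$. Along this sequence $R/R_2\to\overline H(t)/(2\overline F(t))$, which is not determined by the first two moments of $N$.

## 3. Proofs

Limits are taken as $x\to\infty$. When a truncation level $A$ is present, $f=o(g)$ means $\lim_{A\to\infty}\limsup_{x\to\infty}|f/g|=0$, unless $A$ is said to be fixed. The letter $C$ denotes positive constants. For functions $f,g$ and a measure $U$ on $[0,\infty)$, put
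$$f*g(x)=\int_0^xf(x-y)g(y)\,dy,\qquad f*U(x)=\int_{[0,x]}f(x-y)\,U(dy).$$

We use three known results.

**(A)** [1, Corollary 2, Proposition 4 and Theorem 2]. Let $0<t\le\infty$, with $\mathscr S_{\Delta(\infty)}=\mathscr S$. If $F\in\mathscr S_{\Delta(t)}$, then $F^{n*}(x,x+t]\sim nF(x,x+t]$. Moreover, for each $\varepsilon>0$ there are $C$ and $x_0$ such that $F^{n*}(x,x+t]\le C(1+\varepsilon)^nF(x,x+t]$ for all $n$ and all $x\ge x_0$. Conversely, $G(x,x+t]\sim aF(x,x+t]$ implies $F\in\mathscr S_{\Delta(t)}$, provided that $t=\infty$ or $F\in\mathscr L_{\Delta(t)}$.

**(B)** Chung and Fuchs [9]. A random walk on $\mathbb R$ with non-lattice steps of mean zero almost surely visits every open interval infinitely often.

**(C)** Lau and Rao [17]. Let $W$ be a non-lattice distribution on $[0,\infty)$. If $f\ge0$ is locally integrable on $[0,\infty)$ and $f(t)=\int f(t+y)W(dy)$ for almost all $t>0$, then $f$ is constant almost everywhere.

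Define
$$K=\sum_{j\ge0}P(N>j)F^{j*},\qquad J=\overline F*\overline K,\qquad \nu(dy)=yF(dy),\qquad Q(z)=\sum_{j\ge0}E(N-j-1)^+z^j.$$
The series $Q$ has radius of convergence greater than one, and $Q(1)=b/2$. Replacing $z^j$ by $F^{j*}$ defines a measure $Q(F)$. The measures $H$ and $K$ have mass $a$, and
$$\int_0^\infty\overline H(x)\,dx=b\mu,\qquad\int_0^\infty\overline K(x)\,dx=b\mu/2.$$
If $F\in\mathscr S$, then (A) gives
$$\overline H\sim b\overline F,\qquad\overline K\sim\tfrac b2\overline F.\tag{3.1}$$
In that case $\overline H/\overline F$ and $\overline K/\overline F$ are bounded away from $0$ and $\infty$ on $[0,\infty)$.

**Lemma 3.1.** *For every $F$ and all $x\ge0$,*
$$\overline K=\overline F*Q(F),\qquad R=R_2*Q(F),\qquad J(x)=-\int_0^xR(y)\,dy,\tag{3.2}$$
$$xR(x)+J(x)=\overline H*\nu(x).\tag{3.3}$$
*Moreover, $Q$ has no zero in the closed unit disc.*

**Proof.** Summation gives
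$$(1-z)Q(z)=\sum_{j\ge1}P(N>j)(1-z^j),\qquad(1-z)^2Q(z)=Ez^N-1+a(1-z).\tag{3.4}$$
For $|z|\le1$ with $z\ne1$, the first sum has real part at least $P(N>1)(1-\operatorname{Re}z)>0$. Since $Q(1)>0$, the last assertion follows.

Let $\varphi(s)=Ee^{-sX_1}$. By (3.4), the Laplace transforms of $\overline K$, $R$ and $J$ are
$$\frac{(1-\varphi)Q(\varphi)}s,\qquad-\frac{(1-\varphi)^2Q(\varphi)}s,\qquad\frac{(1-\varphi)^2Q(\varphi)}{s^2}.$$
The transform of $R_2$ is $-(1-\varphi)^2/s$. All the functions in (3.2) are right-continuous, so (3.2) follows.

By exchangeability,
$$E[S_N;S_N\le x]=\int_{[0,x]}\{a-\overline H(x-y)\}\,\nu(dy).$$
The left side equals $\int_0^x\overline G-x\overline G(x)$, and $\nu[0,x]=\int_0^x\overline F-x\overline F(x)$. This gives (3.3). ∎

**Lemma 3.2.** *If $F$ is heavy-tailed and $\mu<\infty$, then for every $T>0$,*
$$\liminf_{x\to\infty}\frac{J(x)}{\overline F(x+T)}\le b\mu\le\limsup_{x\to\infty}\frac{J(x)}{\overline F(x-T)}.$$

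**Proof.** Since $\overline{F^{j*}}\ge1-(1-\overline F)^j$, Fatou's lemma gives $\liminf\overline K/\overline F\ge b/2$. Also
$$J(x)\ge\overline F(x)\int_0^{x/2}\overline K+\overline K(x)\int_0^{x/2}\overline F,$$
so $\liminf J/\overline F\ge b\mu$. Furthermore $\limsup\overline F(x)/\overline F(x-T)=1$, since otherwise $\overline F$ would decay exponentially. This proves the second inequality.

For the first, suppose that $J(x)\ge c\overline F(x+T)$ for $x\ge x_0$, where $c>0$. Fix $\delta>0$. As $F$ is heavy-tailed, for each $s>0$ there is $t=t(s)$ with
$$\int_0^te^{sx}\overline F(x)\,dx=\mu+\delta.$$
We have $t\to\infty$ as $s\downarrow0$, and
$$\int_{[0,t]}e^{sx}F(dx)\le Ee^{s\min(X_1,t)}=1+s(\mu+\delta).$$
Since $J=\overline F*\overline F*Q(F)$, it follows that
$$\int_0^te^{sx}J(x)\,dx\le(\mu+\delta)^2Q\big(1+s(\mu+\delta)\big)\longrightarrow\frac b2(\mu+\delta)^2,\qquad s\downarrow0.$$
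On the other hand,
$$\int_0^te^{sx}J(x)\,dx\ge\int_0^tJ(x)\,dx+c\int_{x_0+T}^t\big(e^{s(x-T)}-1\big)\overline F(x)\,dx\longrightarrow\frac b2\mu^2+c\delta.$$
Hence $c\le b\mu+b\delta/2$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 2.1.** Recall that $q_F(u)\le x$ if and only if $\overline F(x)\le u$. Hence (iii) holds with limit $\sigma$ if and only if, for every $\varepsilon>0$ and all large $x$,
$$a\overline F(x-\sigma+\varepsilon)\le\overline G(x)\le a\overline F(x-\sigma-\varepsilon).\tag{3.5}$$
If
$$F(x+s,x+t]\sim(t-s)h(x)\qquad\text{for all real }s<t,\tag{3.6}$$
then (3.5) is equivalent to $R/h\to a\sigma$. Every $F$ that belongs to all the classes $\mathscr L_{\Delta(t)}$ satisfies (3.6); see [18, Lemma 3.1]. So by Theorem 1.1, (i) implies (ii) and (iii) with the stated limits.

Now assume (ii) or (iii). In case (ii), let $c$ be the limit and put $T=1$. In case (iii), put $c=a\sigma$ and $T=|\sigma|+1$.

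*Step 1: infinite mean.* In both cases $|R(x)|\le CF(x-T,x+T]$ for large $x$. Thus $R$ is integrable, and by (3.2),
$$J(x)=\kappa+\int_x^\infty R=\kappa+O(\overline F(x-T)),\qquad\kappa=-\int_0^\infty R\ge0.$$
Let $\mu=\infty$. If $\kappa=0$, the bound $J(x)\ge\overline F(x)\int_0^x\overline K$ gives $\overline F(x)/\overline F(x-T)\to0$, which contradicts $\mu=\infty$. So $\kappa>0$.

The Laplace transform of $J$ now shows that $1-\varphi(s)\sim(2\kappa s/b)^{1/2}$ as $s\downarrow0$. By Karamata's Tauberian theorem [5, Corollary 8.1.7], $\overline F(x)\sim(2\kappa/(\pi bx))^{1/2}$. This proves (2). From now on the hypotheses of (1) are in force.

*Step 2: the constant.* Since $ES_N=a\mu$, we have $\kappa=0$. In case (ii), $J(x)=(c+o(1))\int_x^{x+1}\overline F$. In case (iii), integration of (3.5) gives
$$a\int_{x-\sigma+\varepsilon}^x\overline F\le J(x)\le a\int_{x-\sigma-\varepsilon}^x\overline F.$$
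As $J>0$, in either case $c\ge0$ and
$$\limsup\frac{J(x)}{\overline F(x-T)}\le c\le\liminf\frac{J(x)}{\overline F(x+T)}.$$
Lemma 3.2 yields $c=b\mu$.

*Step 3: a local bound.* Let $\delta_z$ be the unit mass at $z$. Define a probability distribution by
$$W=\frac{H+c\,\delta_{-1}}{a+c}\quad\text{in case (ii)},\qquad W=\frac{H*\delta_{-\sigma}}a\quad\text{in case (iii)}.$$
By Step 2, $W$ has mean zero. It is non-lattice, because $H$ dominates a positive multiple of some $F^{j*}$ with $j\ge1$.

Fix $A$. For an interval $I\subset(2A,\infty)$, the events $\{S_n\in I,\ S_n-X_i\le A\}$, $1\le i\le n$, are disjoint. Therefore $G(I)\ge\int_{[0,A]}F(I-y)H(dy)$. Fix $s<t$. In case (ii) we obtain
$$\int_{[0,A]}F(x+s-y,x+t-y]\,H(dy)+(c+o(1))h(x+t)\le aF(x+s,x+t]+(c+o(1))h(x+s).\tag{3.7}$$
In case (iii) we obtain, for each $\varepsilon>0$ and large $x$,
$$\int_{[0,A]}F(x+s+\sigma-y,x+t+\sigma-y]\,H(dy)\le aF(x+s-\varepsilon,x+t+\varepsilon].\tag{3.8}$$
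We claim that for every $M>0$ there is $C$ such that
$$F(x-M,x+M]\le Ch(x)\qquad\text{for large }x.\tag{3.9}$$

In case (ii), take $s=0$ and $t=1$, and choose $A$ with $H[M,A]>0$. By (3.7), $h(x+1)\le Ch(x)$, and $h(x-y)\le Ch(x)$ for some $y=y(x)\in[M,A]$. Applying the first bound a bounded number of times, starting from $x-y$, proves (3.9).

In case (iii), let $z$ belong to the support of $W$. Apply (3.8) to a slightly enlarged interval, and restrict the integral to $y$ near $\sigma+z$. For all $s<t$ and $\varepsilon>0$ this gives
$$F(x+s-z,x+t-z]\le CF(x+s-\varepsilon,x+t+\varepsilon]\qquad\text{for large }x.$$
By iteration, the same holds when $z$ is a finite sum of points of the support. Such sums are dense in $\mathbb R$, by (B). Take $s=\varepsilon=1/3$ and $t=2/3$, and cover $[-M,M]$ by finitely many intervals $(s-z,t-z]$. This proves (3.9). It also shows that $h(x)>0$ for large $x$, since $h(x)=0$ would force $h(x+j)=0$ for all $j\ge1$.

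*Step 4: recurrence.* By (3.9), every sequence tending to infinity has a subsequence $x_n$ along which $F(x_n+\cdot)/h(x_n)$ converges vaguely to a measure $U$ on $\mathbb R$. It satisfies $U(0,1)\le1\le U[0,1]$.

For $s,t$ outside a countable set, pass to the limit in (3.7) or (3.8) by Fatou's lemma. Then let $A\to\infty$ and $\varepsilon\downarrow0$. In case (ii), use the identity
$$U(t,t+1]-U(s,s+1]=U(s+1,t+1]-U(s,t].$$
In both cases the result is $U*W\le U$.

Let $\psi\ge0$ be continuous with compact support, and put $f(t)=\int\psi(z+t)U(dz)$. Then $f$ is continuous and $\int f(t+y)W(dy)\le f(t)$. Along the random walk with step distribution $W$, the values of $f$ form a non-negative supermartingale, so they converge almost surely. By (B), $f$ is constant. Thus $U$ is translation invariant, and hence equals Lebesgue measure.

This proves (3.6). In particular $R\sim ch$ in both cases, and $F\in\mathscr L_{\Delta(t)}$ for all $t$. Moreover,
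$$G(x,x+t]-aF(x,x+t]=R(x)-R(x+t)=o(h(x)).$$
By (A), $F\in\mathscr S_{\Delta(t)}$ for all $t$.

*Step 5: inversion.* By Lemma 3.1, $1/Q(z)=\sum r_jz^j$ with $\sum|r_j|(1+\varepsilon)^j<\infty$ for some $\varepsilon>0$, and
$$R_2=\sum_{j\ge0}r_j\,R*F^{j*}.$$
Note that $\int h(x-y)F^{j*}(dy)=F^{(j+1)*}(x,x+1]$. By (A), the measures $F^{j*}(x-\cdot)/h(x)$ converge vaguely to $j$ times Lebesgue measure. Hence, for fixed $A$,
$$\frac1{h(x)}\int_{[0,x-A]}h(x-y)\,F^{j*}(dy)\to j+1-j\int_{-1}^Ah,$$
$$\frac1{h(x)}\int_{(x-A,x]}R(x-y)\,F^{j*}(dy)\to j\int_0^AR.$$
As $A\to\infty$, these limits tend to $1$ and $0$. Since $R\sim ch$, we conclude that $R*F^{j*}\sim ch$.

For a fixed large $A$, (A) also gives
$$|R*F^{j*}(x)|\le CF^{(j+1)*}(x,x+1]+CF^{j*}(x-A,x]\le C(1+\varepsilon)^jh(x)$$
for all large $x$, uniformly in $j$. By dominated convergence, $R_2/h\to c/Q(1)=2\mu$. Thus $F\in\mathscr S_2$. ∎

Theorem 2.2 rests on the next two lemmas. For real $\eta$, let $\mathscr P(\eta)$ consist of the positive, continuous, non-increasing functions $g$ on $(0,\infty)$ that are integrable at $0$, have $g(0+)=\infty$, and satisfy
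$$(g*g)'(t)=-\eta\,g^2(t),\qquad\lim_{y\downarrow0}g(y)\{g(t-y)-g(t)\}=0\qquad\text{for all }t>0.\tag{3.10}$$
This class is invariant under $g\mapsto Mg(\lambda\,\cdot)$ for $M,\lambda>0$. For $0<\rho<1$, the function $t^{-\rho}$ belongs to $\mathscr P(\gamma(\rho))$.

**Lemma 3.3.** *Let $g_i\in\mathscr P(\eta_i)$, $i=1,2$, with $\eta_1\le\eta_2$. Suppose that $g_1\ge g_2$ on $(0,t_0]$ and $g_1(t_0)=g_2(t_0)$. Then $\eta_1=\eta_2$, and $g_1=g_2$ on $(0,t_0]$.*

**Proof.** Put $f=g_1+g_2$, $d=g_1-g_2$ and $\Phi=f*d=g_1*g_1-g_2*g_2$. Let $t\le t_0$ be any zero of $d$. Then
$$\Phi'(t)=(\eta_2-\eta_1)g_1^2(t)\ge0.$$
For $0<\varepsilon<t$,
$$\Phi(t)-\Phi(t-\varepsilon)=\int_0^\varepsilon f(y)d(t-y)\,dy-\int_\varepsilon^t\{f(y-\varepsilon)-f(y)\}d(t-y)\,dy.$$
Since $g_2(t-y)\ge g_2(t)=g_1(t)$, we have
$$0\le f(y)d(t-y)\le2g_1(y)\{g_1(t-y)-g_1(t)\}.$$
So the first integral is $o(\varepsilon)$ as $\varepsilon\downarrow0$, by (3.10).

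Let $\Xi$ be the Stieltjes measure of $-f$. By Fubini's theorem, the second integral is at least
$$\int_{(\varepsilon,t-\varepsilon)}\Xi(dz)\int_z^{z+\varepsilon}d(t-y)\,dy.$$
Dividing by $\varepsilon$ and applying Fatou's lemma, we get
$$0\le\Phi'(t)\le-\int_{(0,t)}d(t-z)\,\Xi(dz)\le0.$$
Hence $\eta_1=\eta_2$, and $d(t-z)=0$ for every $z<t$ in the support of $\Xi$. By iteration, $d(t_0-jz)=0$ for such $z$ and all positive integers $j<t_0/z$. As $f(0+)=\infty$, the support contains arbitrarily small $z>0$. The zeros of $d$ are therefore dense in $(0,t_0]$, and $d$ is continuous. ∎

Applied to two powers with $t_0=1$, Lemma 3.3 shows that $\gamma$ is strictly increasing on $(0,1)$.

**Lemma 3.4.** *Suppose that $R/\overline F^2\to b\eta/2$, with $\eta$ finite. Then $\eta\ge-1$. If $\eta=-1$, then $\overline F$ is slowly varying. If $\eta>-1$, then every sequence tending to infinity has a subsequence $x_n$ along which*
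$$g_n(t)=\overline F(x_nt)/\overline F(x_n)$$
*converges, for every $t>0$, to a function in $\mathscr P(\eta)$.*

**Proof.** Let $D(x)=P(X_1\le x,\ X_2\le x,\ X_1+X_2>x)$. Choose $j\ge2$ with $p_j>0$. Then
$$p_j(1-\overline F(x))^{j-2}D(x)\le P(S_N>x)-P\Big(\max_{i\le N}X_i>x\Big)=R(x)+\Big(\frac b2+o(1)\Big)\overline F^2(x).$$
So $\limsup D/\overline F^2\le b(\eta+1)/(2p_j)$, and $\eta\ge-1$. Note that $D(x)\ge F(x/2,x]^2$. If $\eta=-1$, it follows that $\overline F(x/2)\sim\overline F(x)$, so $\overline F$ is slowly varying. In all cases,
$$D(x)\le C\overline F^2(x),\qquad\overline F(x/2)\le C\overline F(x)\qquad\text{for all }x>0.\tag{3.11}$$

Next we show that $r(x)=\nu[0,x]/(x\overline F(x))$ is bounded. If $x<X_1\le2x$ and $X_2\le x$, the event defining $D(t)$ occurs for all $t\in[X_1,X_1+X_2)$. Hence
$$F(x,2x]\,\nu[0,x]\le\int_x^{3x}D(t)\,dt\le C_0\,x\overline F^2(x)$$
for a constant $C_0$. Also $\nu[0,2x]\le\nu[0,x]+2x\overline F(x)$. These bounds read
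$$r(x)\left(1-\frac{\overline F(2x)}{\overline F(x)}\right)\le C_0,\qquad r(2x)\le\frac{(r(x)+2)\overline F(x)}{2\overline F(2x)}.$$
If $r(x)\ge\max(4,4C_0)$, they give $r(2x)\le\frac23(r(x)+2)\le r(x)$. Otherwise $r(2x)\le C$ by (3.11). Since $r$ is bounded on $(0,2]$, it is bounded everywhere.

Thus $m(x)=\int_0^x\overline F=\nu[0,x]+x\overline F(x)$ satisfies $m(x)\le C_1x\overline F(x)$ for a constant $C_1$. Integrating $m'/m\ge1/(C_1x)$ gives
$$m(\delta x)\le\delta^{1/C_1}m(x)\le C_1\delta^{1/C_1}x\overline F(x),\qquad0<\delta<1.\tag{3.12}$$

By (3.11) and Helly's theorem, along a subsequence $g_n$ converges pointwise to a positive, finite, non-increasing function $g$. By (3.12), it also converges in $L^1(0,t)$ for every $t$. The hypothesis implies (1.1), so $F\in\mathscr S$ and (3.1) holds. Splitting the convolution at its midpoint, we get
$$\frac{J(x_nt)}{x_n\overline F^2(x_n)}\to\frac b2\,g*g(t).$$
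Then (3.2) yields
$$g*g(t)-g*g(s)=-\eta\int_s^tg^2(y)\,dy,\qquad0<s<t.\tag{3.13}$$

Let $\eta>-1$. If $g(0+)$ were finite, we would have $g*g(t)\sim g(0+)^2t$ as $t\downarrow0$, and (3.13) would give $\eta=-1$. So $g(0+)=\infty$.

The inequality $F(x-y,x]F(y,x]\le D(x)$ and (3.11) give, in the limit,
$$\{g(t-y)-g(t)\}\{g(y)-g(t)\}\le Cg^2(t),\qquad0<y<t.$$
As $g(0+)=\infty$, the function $g$ is locally uniformly continuous. The first part of (3.10) now follows from (3.13).

Let $\Pi$ be the Stieltjes measure of $-g$. It is the vague limit of $F(x_n\,\cdot)/\overline F(x_n)$ on $(0,\infty)$. The set $\{(y,z):y<t,\ z<t,\ y+z>t\}$ is open, so
$$\int_{(0,t)}\{g(t-z)-g(t)\}\,\Pi(dz)\le\liminf_n\frac{D(x_nt)}{\overline F^2(x_n)}<\infty.$$
For $0<y<\delta<t$,
$$\{g(t-y)-g(t)\}\{g(y)-g(\delta)\}\le\int_{(0,\delta)}\{g(t-z)-g(t)\}\,\Pi(dz).$$
Letting $y\downarrow0$ and then $\delta\downarrow0$ proves the second part of (3.10). ∎

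**Proof of Theorem 2.2.** Suppose that $R/\overline F^2\to b\eta/2$. We first show that $\overline F$ is regularly varying with index $-\alpha$, where $\alpha\in[0,1)$ and $\gamma(\alpha)=\eta$. Since $\gamma(0)=-1$, Lemma 3.4 allows us to assume $\eta>-1$.

Fix $\lambda>1$ and write
$$\limsup\frac{\overline F(\lambda x)}{\overline F(x)}=\lambda^{-\rho}.$$
Here $\rho$ is finite by (3.11). Apply Lemma 3.4 to a sequence realizing this upper limit. The limit $g\in\mathscr P(\eta)$ satisfies $g(\lambda t)\le\lambda^{-\rho}g(t)$ for all $t$, with equality at $t=1$. Both sides belong to $\mathscr P(\eta)$, so by Lemma 3.3 they agree on $(0,1]$.

Thus $u(t)=t^\rho g(t)$ satisfies $u(\lambda t)=u(t)$ for $t\le1$. It attains a maximum $u^*$ and a positive minimum $u_*$ on $(0,1]$. Since $g$ is unbounded and integrable at $0$, we have $0<\rho<1$.

If $\gamma(\rho)\le\eta$, apply Lemma 3.3 to $g_1(t)=u^*t^{-\rho}$ and $g_2=g$, at a point where the maximum is attained. If $\gamma(\rho)\ge\eta$, apply it to $g_1=g$ and $g_2(t)=u_*t^{-\rho}$, at a point where the minimum is attained. Either way, $\gamma(\rho)=\eta$.

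The same argument applies to the lower limit of $\overline F(\lambda x)/\overline F(x)$, with the first inequality reversed. As $\gamma$ is strictly increasing, both limits equal $\lambda^{-\alpha}$, where $\alpha$ is the unique solution of $\gamma(\alpha)=\eta$ in $(0,1)$. This proves regular variation.

It remains to show that, for a regularly varying tail with $\alpha\in[0,1)$, relations (1.5) and (2.1) are equivalent. Such an $F$ is subexponential. By Karamata's theorem, for $t>0$,
$$\frac{m(tx)}{x\overline F(x)}\to\frac{t^{1-\alpha}}{1-\alpha},\qquad\frac{\nu[0,tx]}{x\overline F(x)}\to\frac{\alpha t^{1-\alpha}}{1-\alpha}.$$
Together with (3.1), this gives
$$\frac{J(x)}{x\overline F^2(x)}\to\frac b2B(1-\alpha,1-\alpha),$$
$$\frac1{x\overline F^2(x)}\int_{[0,(1-\delta)x]}\overline H(x-y)\,\nu(dy)\to b\alpha\int_0^{1-\delta}t^{-\alpha}(1-t)^{-\alpha}dt.$$
So by (3.3), as $x\to\infty$ and then $\delta\downarrow0$,
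$$\frac{R(x)}{\overline F^2(x)}=\frac b2\gamma(\alpha)+\frac1{x\overline F^2(x)}\int_{((1-\delta)x,\,x]}\overline H(x-y)\,\nu(dy)+o(1).$$
For $\delta\le1/2$, the integral term lies between two fixed positive multiples of the expression in (2.1). The equivalence follows. ∎

The remaining two theorems use the following consequence of (C).

**Lemma 3.5.** *Let $W$ be a non-lattice distribution on $[0,\infty)$, and let $U$ be a locally finite measure on $(0,\infty)$. Suppose that $\int_{[t,\infty)}\overline W(z-t)\,U(dz)$ equals a finite constant for almost all $t>0$. Then $U$ is a multiple of Lebesgue measure.*

**Proof.** Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$. Integrating the hypothesis against $\psi'$ gives
$$\int\left\{\psi(z)-\int\psi(z-y)\,W(dy)\right\}U(dz)=0.$$
The same holds for the translates $\psi(\cdot-t)$, $t\ge0$. So the continuous function $f(t)=\int\psi(z-t)U(dz)$ satisfies $f(t)=\int f(t+y)W(dy)$. By (C) it is constant. Hence $U$ is translation invariant on $(0,\infty)$. ∎

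**Proof of Theorem 2.3.** Let $v$ be the multiple of a subexponential density with $v(x)\sim xw(x)$. Either of the two assertions implies
$$\overline F(x)=O(v(x)),\qquad\nu(x-1,x]=O(v(x)).$$
For the second assertion this is immediate from $\int_x^\infty w=O(v)$. If $R\sim w$, then $J(x)=\int_x^\infty R=O(v(x))$, and we use the inequalities
$$\overline F(x)\int_0^x\overline K\le J(x),\qquad\overline H(1)\,\nu(x-1,x]\le xR(x)+J(x).$$

By the definition of a subexponential density, $\int_A^{x-A}v(x-y)v(y)dy=o(v(x))$. Splitting into unit intervals, we see that the range $A<y<x-A$ contributes $o(v(x))$ to both $\overline H*\nu(x)$ and $J(x)$.

By (3.1), the range $y\le A$ contributes $(b\mu+o(1))\overline F(x)$ to $\overline H*\nu(x)$. The two end ranges of $J(x)$ together contribute the same. These terms cancel in (3.3), leaving
$$xR(x)=\int_{[x-A,x]}\overline H(x-y)\,\nu(dy)+o(v(x)).\tag{3.14}$$
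Under the second assertion, $\nu(x-\cdot)/v(x)$ converges vaguely to Lebesgue measure divided by $b\mu$. Then (3.14) gives $R\sim w$.

Conversely, let $R\sim w$. The measures $\nu(x-\cdot)/v(x)$ are bounded on compact sets as $x\to\infty$. Let $U$ be a vague limit on $(0,\infty)$ along some sequence $x_n\to\infty$. Apply (3.14) at $x_n-t$, with $A$ an integer. For all but countably many $t>0$ we obtain
$$\int_{[t,\infty)}\overline H(z-t)\,U(dz)=1.$$
By Lemma 3.5 with $W=H/a$, the measure $U$ is Lebesgue measure divided by $b\mu$. Since $v(x+y)\sim v(x)$, this proves the second assertion. Finally $R/h\to b\mu$, so $F\in\mathscr S_2$ by Theorem 2.1. ∎

**Proof of Theorem 2.4.** (1) By (3.1) and (3.3), $xR+J\asymp\overline F*\nu$ and $J\asymp\overline F*\overline F$. Both $xR+J$ and $J$ are non-negative, so
$$x|R|+J\asymp(xR+J)+J\asymp x\Lambda.$$
Now use (3.2).

(2) Put $k_1=\overline K-\frac b2\overline F$. Identity (3.3), applied to $N$ and to the constant $2$, gives
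$$x\Big(R-\frac b2R_2\Big)=k*\nu-\overline F*k_1.$$
By (3.1), both $k$ and $k_1$ are $o(\overline F)$. Since $\overline F(x-y)\sim\overline F(x)$ locally uniformly in $y$,
$$\overline F*k_1(x)=\overline F(x)\int_0^Ak_1+o(\overline F*\overline F(x)).$$
If $\mu<\infty$, then $\int_0^\infty k_1=0$. If $\mu=\infty$, then $\overline F=o(\overline F*\overline F)$. In both cases $\overline F*k_1=o(x\Lambda)$.

The range $y<x-A$ contributes $o(x\Lambda)$ to $k*\nu$. In the remaining range $y/x\to1$. Therefore
$$R(x)-\frac b2R_2(x)=\int_{[x-A,x]}k(x-y)\,F(dy)+o(\Lambda(x)).\tag{3.15}$$
Finally,
$$\int_{[x/2,\,x-A)}|k(x-y)|\,F(dy)\le2\Lambda(x)\sup_{y>A}\frac{|k(y)|}{\overline F(y)},$$
so (2.3) follows.

(3) Consider the measures $U_x=F(x-\cdot)/\Lambda(x)$ on $[0,\infty)$. By (2.2),
$$\int_{[0,A]}\overline F\,dU_x\le\frac{x}{x-A}.$$
So they are vaguely relatively compact as $x\to\infty$, and every limit $U$ satisfies $\int\overline F\,dU\le1$. Condition (2.4) says exactly that every such limit is a multiple of Lebesgue measure.

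Suppose that $U(dz)=\theta\,dz$ on $(0,\infty)$. Then either $\theta=0$, or $\mu<\infty$ and $\int_0^\infty k=0$. In both cases
$$\int_{(0,A]}k\,dU\to0,\qquad A\to\infty.\tag{3.16}$$
With (3.15), this shows that (2.4) implies (2.5).

For the converse, let $U$ be a limit along $x_n$. For $t$ in a bounded subset of $[0,\infty)$, we have $\overline F(y)\le C\overline F(y+t)$ for all $y\ge0$. Consequently $\Lambda(x-t)=O(\Lambda(x))$, and the function
$$f(t)=\int_{[t,\infty)}\overline F(z-t)\,U(dz)$$
is locally bounded on $[0,\infty)$. Apply (2.5) and (3.15) at $x_n-t$, with $A$ an integer. For all but countably many $t>0$ we obtain
$$\int_{[t,\infty)}k(z-t)\,U(dz)=0.$$

Now $\overline H=\overline F*L$, where $L=\sum_{j\ge0}E[N;N\ge j+2]F^{j*}$. The measure $L$ has mass $b$, and $L/b$ is non-lattice because $P(N\ge3)>0$. The last display reads
$$\int f(t+y)\,L(dy)=bf(t).$$
By (C), $f$ is constant almost everywhere. By Lemma 3.5, $U(dz)=\theta\,dz$ on $(0,\infty)$.

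It remains to exclude an atom at $0$. The function $k$ is right-continuous. So (2.5) and (3.15) at $x_n$, together with (3.16), give $k(0)U\{0\}=0$. But
$$k(0)=\sum_{n\ge3}np_n\left\{1-(1-\overline F(0))^{n-1}-(n-1)\overline F(0)\right\}<0.$$
Hence $U\{0\}=0$, and (2.4) holds. ∎
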